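# The two bottlenecks of zero-shot causal learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot causal learning predicts the personalized effects of a new intervention from $n$ past interventions with $m$ recipients each. We show that its minimax risk splits into two simpler risks:

$$\mathcal R(n,m)\ \approx\ \mathcal R(n,\infty)+\mathcal R(nm,1).$$

The first is the risk when every past intervention is perfectly measured. The second is the risk of ordinary regression on $nm$ separately sampled individuals. We assume bounded pseudo-outcomes, overlap and a known target distribution. Each intervention may carry its own random error, and these errors may depend on one another. Risk is measured in excess of a multiple of the squared bias, and the upper bound doubles that multiple. Under these conditions the law holds up to constants for every bounded effect class when interventions are predicted in sequence. It holds for the final predictor when the class has polynomial entropy. If interventions are required to be independent, we prove the law for the rate exponents of such classes. The proof rests on a resampling inequality that turns finite cohorts into complete cohort distributions with small bias, even when no individual cohort distribution can be estimated.

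## 1 Introduction

A new drug has no recipients, so its effect on a patient must be inferred from other drugs. Nilforoshan et al. [1] formulated this problem as zero-shot estimation of conditional average treatment effects (CATE). Their method, CaML, computes noisy effect labels for the recipients of many past interventions. It then fits one model of the effect as a function of intervention features $w$ and individual features $x$.

Such data have two sample sizes, the number $n$ of interventions and the number $m$ of recipients of each. To know when zero-shot prediction can work, or which data to collect, one must know how the best achievable error depends on both. For linear models, [1] observed that their complexity bound matches the one for $nm$ independent samples, and asked how the two settings compare for other classes.

Two obstacles are evident. There may be too few interventions to extrapolate from, however well each is measured. There may also be too few individuals in total to fit the model. It is less clear whether the two interact. A method that extrapolates well from perfectly measured interventions can depend on fine details of how each effect varies across individuals. If every intervention also has its own unstructured error, those details cannot be estimated from $m$ recipients, and other interventions do not reveal them.

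**Present work.** We show that the two obstacles add, for bounded labels under overlap, a known target distribution and a criterion that tolerates bias.

- Theorem 1 proves the law up to constants when intervention-level errors may be dependent. It covers every bounded class under sequential loss, and classes of polynomial entropy under final loss.
- Theorem 2 proves the law for rate exponents when interventions are independent and the entropy is polynomial.
- Theorem 3 gives an explicit reduction for the sampling model of [1], which has no intervention-level errors.

The main idea is that a cohort distribution does not have to be estimated. We replace it by a draw from its posterior. The draw may be far from the truth, but its error is almost entirely further intervention-level noise. Its squared bias is at most a constant times the information that the cohort carries about the effect function, divided by $m$. Summed over cohorts, this information is at most the entropy of the class.

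## 2 Related work

**Zero-shot and single-intervention CATE.** The theory in [1] is an upper bound for empirical risk minimization (ERM), with no matching lower bound. We do not rely on it: its symmetrization step exchanges single individuals between two samples, which does not preserve the law of data whose individuals share an intervention. Minimax rates for one intervention under smooth nuisance functions are given in [8, 9]. Our question starts after nuisance estimation, whose error enters our bounds as bias.

**Repeated measurements.** The closest results concern mean functions. Cai and Yuan [2] obtained the rate $n^{-1}+(nm)^{-2s/(2s+1)}$ for $n$ curves of smoothness $s$ observed at $m$ random points each. Yan and Yao [3] and Li [4] proved oracle inequalities for general classes, of the form $1/n$ plus a complexity term at sample size $nm$. In these models the clusters have no features, so the fully observed problem is solved by averaging. Here that problem is an arbitrary function-valued regression, and pooled ERM can fail (Section 6.3).

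**Learning from tasks.** Two-level generalization bounds go back to Baxter [5]. Alon et al. [6] characterize the limits $n\to\infty$ and $m\to\infty$ for realizable meta-ERM over finite families of VC classes. Holzman et al. [7] characterize uniform estimation in product spaces through axis-parallel slices, and Proposition 4 is in that spirit. Theorem 1 compares optimal risks at finite $(n,m)$ and does not require small slices.

**Techniques.** The entropy bounds follow Yang and Barron [10] and Haussler and Opper [11]. Charging a posterior sample against information gain is familiar from Thompson sampling [12]. In Theorem 2 we select a round with little conditional information, as in correlation rounding [14]. Blanc and Valiant [13] compare adaptive and oblivious corruptions in a different model, at polynomial cost in sample size. We have not seen the resampling inequality (Lemma 6) or the resulting reduction elsewhere.

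## 3 Background: pseudo-outcomes for a single intervention

The CATE of intervention $w$ is $\tau(w,x)=\mathbb E[Y(w)-Y(0)\mid X=x]$. A pseudo-outcome is a label $y$ whose conditional mean approximates it. For outcomes in $[0,1]$, the label used in [1] is $y=Y-\hat\mu_0(X)$, where $\hat\mu_0\in[0,1]$ estimates $\mu_0(x)=\mathbb E[Y(0)\mid X=x]$ [16]. Under consistency and unconfoundedness, its conditional mean among recipients is $\tau+\mu_0-\hat\mu_0$.

Rounding a label in $[-1,1]$ at random to $\pm1$ preserves its mean, so we take $y\in\{-1,1\}$. The distribution $Q$ of $(x,y)$ among the recipients of an intervention is its *cohort law*.

## 4 Zero-shot causal learning from finite cohorts

Let $\mathcal W$ and $\mathcal X$ be standard Borel spaces. Predictions are scored under a known distribution $P(dw,dx)=P_W(dw)P_w(dx)$. Write $\|\cdot\|$ for the norm of $L_2(P)$ and $\|\cdot\|_w$ for the norm of $L_2(P_w)$.

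An *effect class* $\mathcal F$ is any nonempty set of measurable functions $f:\mathcal W\times\mathcal X\to[-\frac12,\frac12]$. Put $f_w=f(w,\cdot)$. Let $H(\delta)$ be the logarithm of the size of a smallest $\delta$-net $G\subseteq\mathcal F$, and define

$$\varepsilon_N^2=\inf_{\delta>0}\Big\{\delta^2+\frac{H(\delta)}N\Big\}.$$

The class has *polynomial entropy* if $H(\delta)\asymp\delta^{-p}$ as $\delta\to0$ for some $p>0$. In that case $\varepsilon_N^2\asymp N^{-2/(2+p)}$.

### 4.1 Meta-dataset

Fix a Borel set $\mathcal Q$ of admissible pairs $(w,Q)$. It can express restrictions on individual cohorts, such as smoothness, or impose nothing beyond the following.

**Assumption 1.** For some $\kappa\ge1$, the $x$-marginal $Q_X$ of every $(w,Q)\in\mathcal Q$ satisfies $\kappa^{-1}P_w\le Q_X\le\kappa P_w$. For all $f\in\mathcal F$ and all $w$, the set $\mathcal Q$ contains the *ideal* pair, in which $x\sim P_w$ and $\mathbb E[y\mid x]=f(w,x)$.

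An *environment* is a joint law of admissible pairs $(w_j,Q_j)_{j\le n}$ in which each $w_j\sim P_W$ is independent of the earlier pairs. The law $Q_j$ may be random given $w_j$, and it may depend on the past. This allows batch effects, properties of a drug that its features miss, and shared nuisance estimates. The learner does not know the environment. In particular, it does not know how recipients are selected.

Given the pairs, cohorts $D_j\sim Q_j^{\otimes m}$ are drawn independently. The learner observes $(w_j,D_j)_{j\le n}$. When $m=\infty$, it observes $(w_j,Q_j)_{j\le n}$.

### 4.2 Bias and minimax risk

For $h:\mathcal X\to[-\frac12,\frac12]$, let

$$b^2(Q,h)=\mathbb E_Q\big[(\mathbb E_Q[y\mid x]-h(x))^2\big].$$

The squared *bias* of an environment relative to $f$ is

$$B^2=\frac1n\sum_{j=1}^n\mathbb E\,b^2(\bar Q_j,f_{w_j}),\qquad \bar Q_j=\mathbb E\big[Q_j\mid w_j,(w_i,Q_i)_{i<j}\big].$$

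Only the predictable part of the error counts as bias. For independent, identically distributed (i.i.d.) pairs, $B^2=\mathbb E(\mathbb E[y\mid w,x]-f(w,x))^2$ is the usual misspecification error. If interventions are i.i.d. and the labels of Section 3 use an independent control sample, then $B^2\le\kappa\,\mathbb E\|\hat\mu_0-\mu_0\|^2$ relative to $\tau$.

A learner produces a predictor $\hat f_t$, with values in $[-\frac12,\frac12]$, from the first $t$ interventions. Its *final loss* is $\|\hat f_n-f\|^2$. Its *sequential loss* is $\frac1n\sum_{t=0}^{n-1}\|\hat f_t-f\|^2$, which in expectation scores each intervention before its data arrive.

**Problem 1.** For $K\ge1$, determine

$$\mathcal R_K(n,m)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F,\ \text{environments}}\big\{\mathbb E[\text{loss}]-KB^2\big\}.$$

Thus $\mathcal R_K$ is the best remainder $r$ in an oracle inequality $\mathbb E[\text{loss}]\le KB^2+r$. It is nonnegative and nonincreasing in $K$. The superscripts "seq" and "fin" specify the loss. We write $\mathcal R_K^{\rm iid}$ for the final risk with the supremum restricted to i.i.d. environments.

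## 5 Theoretical analysis

**Theorem 1.** *Let Assumption 1 hold and let $K\ge6\kappa$. There are constants $c,C>0$, depending only on $\kappa$ and $K$, such that for every effect class and all $n,m\ge1$ the sequential risks satisfy*

$$\mathcal R_K(n,m)\ \ge\ c\,\big[\mathcal R_K(n,\infty)+\mathcal R_K(nm,1)\big],$$

$$\mathcal R_{2K}(n,m)\ \le\ 2\,\mathcal R_K(n,\infty)+C\,\mathcal R_K(nm,1),$$

*and $c\,\varepsilon_{nm}^2\le\mathcal R_K(nm,1)\le C\varepsilon_{nm}^2$.*

*If the class has polynomial entropy, the same holds for the final risks once $nm$ is large enough, with $c$ and $C$ also depending on the class.*

Appendix A gives explicit constants. Both factors of 2 can be replaced by $1+\eta$, at the price of a factor $1/\eta$ in $C$. So when $\varepsilon_{nm}^2=o(\mathcal R_K(n,\infty))$, finite cohorts attain $(1+o(1))$ times the infinite-cohort risk, with bias coefficient $(1+o(1))K$.

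The term $\mathcal R_K(n,\infty)$ allows dependent errors. The next theorem only requires a method that handles independent ones.

**Theorem 2.** *Let Assumption 1 hold. Let $K\ge1$, let $L\ge1$ be an integer, and put $K_L=38L(9\kappa K)^L$. For every $n'\ge2L\lceil(nm)^{1/L}\rceil n$,*

$$\mathcal R^{\rm iid}_{K_L}(n',m)\le\mathcal R^{\rm fin}_{K_L}(n',m)\le K_L\big[\mathcal R_K^{\rm iid}(n,\infty)+\varepsilon_{nm}^2\big].\tag{1}$$

*Suppose also that $H(\delta)\asymp\delta^{-p}$. For $\gamma\ge0$ define the rate exponent*

$$\alpha_\gamma=\sup_K\ \liminf_{n\to\infty}\frac{-\log\mathcal R^{\rm iid}_K(n,\lceil n^\gamma\rceil)}{\log n},$$

*and define $\alpha_\infty$ in the same way with $m=\infty$. Then*

$$\alpha_\gamma=\min\Big\{\alpha_\infty,\ \frac{2(1+\gamma)}{2+p}\Big\}.$$

The learners in these theorems are obtained by minimax duality. In the model of [1], where $Q_j$ is determined by $w_j$, there is also an explicit reduction.

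Call $A$ an *$(r,K)$-extrapolator* if it has the following property. Given $n$ i.i.d. pairs $(w_j,g_j)$, with $w_j\sim P_W$ and arbitrary random functions $g_j:\mathcal X\to[-\frac12,\frac12]$, its output satisfies

$$\mathbb E\|\hat f-f\|^2\le r+K\,\mathbb E\|g_1-f_{w_1}\|_{w_1}^2\qquad\text{for all }f\in\mathcal F.$$

> **Algorithm 1.** Input: $2n$ cohorts, a smallest $\delta$-net $G$, and an extrapolator $A$.
>
> 1. Start with uniform weights on $G$ and process the first $n$ cohorts in order. At each point $(w,x,y)$, record the current weighted average of $G$. Then multiply the weight of each $h\in G$ by $e^{-(y-h(w,x))^2/8}$.
> 2. Draw $J$ uniformly from $\{1,\dots,n\}$. Let $\omega$ be the weights held just before cohort $J$.
> 3. For each $j>n$, restart from $\omega$ and process cohort $j$ in the same way. Let $g_j$ be the mean of the $m$ recorded functions, evaluated at $(w_j,\cdot)$.
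> 4. Return $A\big((w_j,g_j)_{n<j\le2n}\big)$.

**Theorem 3.** *Let Assumption 1 hold, let $Q_j$ be a fixed function of $w_j$, and let $A$ be an $(r,K)$-extrapolator. For every $f\in\mathcal F$, Algorithm 1 satisfies*

$$\mathbb E\|\hat f-f\|^2\le r+6\kappa KB^2+16\kappa^2K\Big(\delta^2+\frac{H(\delta)}{nm}\Big).$$

## 6 Examples

Theorem 1 reduces the study of a class to its entropy and its infinite-cohort problem. The following bound often handles the second part.

**Proposition 4.** *Let Assumption 1 hold with $P_w=P_X$ for all $w$. Suppose every slice $f(\cdot,x)$ belongs to a class $\mathcal S$ of functions $\mathcal W\to[-\frac12,\frac12]$. Then, for either loss, $\mathcal R_{6\kappa}(n,\infty)\le16\kappa^2\varepsilon_n^2(\mathcal S)$, where the entropy of $\mathcal S$ is taken in $L_2(P_W)$.*

In the three settings below we use the final loss, $P_w=P_X$, and the largest $\mathcal Q$ that satisfies overlap. The upper bounds use Theorem 5(a) of Appendix A, which holds for every class.

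### 6.1 Setting 1: Smooth effects

Let $\mathcal F$ be a Hölder ball of smoothness $s$ on $[0,1]^e\times[0,1]^d$, with $P$ uniform. Its entropy is of order $\delta^{-(e+d)/s}$, and that of its slices is of order $\delta^{-e/s}$. For $K\ge12\kappa$ and large $n$,

$$\mathcal R_K(n,m)\asymp n^{-2s/(2s+e)}+(nm)^{-2s/(2s+e+d)}.$$

For the lower bound on the first term, take $f$ to depend only on $w$, and let all recipients of $w_j$ share one label with mean $f(w_j)$. This is ordinary regression with $n$ observations. Larger cohorts therefore stop improving the rate at $m\asymp n^{d/(2s+e)}$.

### 6.2 Setting 2: The CaML architecture

Consider clipped networks $\mathrm{MLP}_1([\mathrm{MLP}_3(w);\mathrm{MLP}_2(x)])$ with bounded inputs and weights. Let $\mathrm{MLP}_i$ have $k_i$ parameters, and let $\mathrm{MLP}_2$ have output dimension $k_0$. A slice is specified by $k_0+k_1+k_3$ bounded numbers. Let $\Lambda\ge2$ bound the parameter range times the sup-norm Lipschitz constant, for both the class and its slices. Covering the parameters by a grid gives

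$$\mathcal R_{12\kappa}(n,m)\lesssim_\kappa\frac{(k_0+k_1+k_3)\log(\Lambda n)}{n}+\frac{(k_1+k_2+k_3)\log(\Lambda nm)}{nm}.$$

The parameter count $k_2$ of the individual encoder, which reads 443,940 features in [1], is divided by the total number of individuals.

### 6.3 Setting 3: A class on which pooled ERM fails

We tag each hypothesis with its own pattern, an idea from multiclass learning [15]. Let $\kappa=1$ and let $P_W$ be uniform on $n^3$ points. For $u\in\{-1,1\}^{\mathcal W}$, let $\chi_u$ be orthonormal, mean-zero, $\pm1$-valued functions of $x$. Set

$$f_u(w,x)=\tfrac14\big(u_w+\chi_u(x)\big).$$

With $m=\infty$, average the functions $g_j=\mathbb E_{Q_j}[y\mid x=\cdot\,]$ and subtract the mean over $x$. Martingale differences are orthogonal, so the result has mean squared distance at most $2/n+2B^2$ from $\chi_u/4$. Decoding to the nearest tag fails only if the squared distance is at least $1/32$. Hence $\mathcal R_{64}(n,\infty)\le64/n$. Also $\varepsilon_{nm}^2\le n^2/m$. For $m\ge n^3$ we obtain $\mathcal R_{128}(n,m)=O(1/n)$.

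Now take $g_j=(3\zeta_j+\chi_u)/4$, where the signs $\zeta_j$ are drawn independently with means $u_{w_j}/3$. This i.i.d. environment has $B=0$. With probability tending to one, the $w_j$ are distinct and $\zeta_j\neq u_{w_j}$ for a fraction $1/3+o(1)$ of the indices.

Let $v$ equal $\zeta_j$ at each $w_j$ and agree with $u$ elsewhere. The average of $\|g_j-f(w_j,\cdot)\|_{w_j}^2$ is $1/2+o(1)$ for $f=f_u$ and $3/8$ for $f=f_v$. Given the $w_j$ and $\zeta_j$, sampling perturbs the difference of the two empirical losses by a centered term of variance $O(1/(nm))$. So pooled least squares rejects $f_u$ with probability tending to one, for any $m$. Every other member of the class has squared error at least $1/8$.

### 6.4 Key findings

*The law is not a consequence of uniform convergence.* In Setting 3 the slices realize every sign pattern and pooled ERM is inconsistent, yet the minimax risk is $O(1/n)$.

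*Some tolerance of bias is necessary.* Take $|\mathcal W|=2n$ and $f_u=u_w/4+\theta\chi_u(x)$ with $\theta>0$ small, and admit only ideal pairs. If $B=0$, the law $Q_1$ reveals $u$, so the zero-bias final risk at $m=\infty$ is zero. Moreover $\varepsilon_{nm}^2\le2/m$. But as $\theta\to0$ with $n$ and $m$ fixed, finite cohorts reveal nothing about the signs at unseen interventions. The risk is then at least $1/32-o(1)$, so the law fails if only exactly unbiased environments are considered.

## 7 Conclusion

In the model studied here, zero-shot causal learning is limited by extrapolation across interventions and by the total number of individuals, and these two costs add. One can therefore analyze extrapolation as if past interventions were perfectly measured, provided the analysis tolerates bias.

The results are statistical and do not give efficient algorithms. They assume a known target distribution and take the pseudo-outcomes as given. For independent interventions with intervention-level errors, we proved the law only at the level of exponents. Whether it also holds there up to constants remains open.

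**Societal impacts.** The guarantees are averages over interventions and individuals. They do not certify a particular drug or protect a small subgroup, and systematic confounding remains in the bias term.

## A Proof of Theorem 1

### A.1 Problem setup and assumptions

Assumption 1 holds throughout, and logarithms are natural. Learners are jointly measurable in their data and in $(w,x)$. They may be randomized, since averaging over their randomness does not increase either loss. Write $\mathcal D_t=(w_j,D_j)_{j\le t}$.

We use the Donsker–Varadhan formula and the Hellinger bound:

$$\mathrm{KL}(\mu\|\mu')=\sup_{\phi\text{ bounded}}\big\{\mu(\phi)-\log\mu'(e^\phi)\big\},\qquad\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\le\mathrm{KL}(\mu\|\mu').$$

### A.2 Formal theorem statement

**Theorem 5.** *Let $K\ge1$ and $0<\eta\le1$. Parts (a), (b) and (d) hold for either loss.*

*(a)* $\mathcal R_{(1+\eta)K}(n,m)\le(1+\eta)\mathcal R_K(n,\infty)+36\kappa K\varepsilon_{nm}^2/\eta$.

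*(b)* $\mathcal R_K(n,m)\ge\mathcal R_K(n,\infty)$.

*(c)* $\mathcal R_K^{\rm seq}(n,m)\ge\varepsilon_{nm}^2/67$. *If $H(a\varepsilon_{nm}/2)\ge4H(\varepsilon_{nm}/2)$ for some $a\in(0,1)$, then* $\mathcal R_K^{\rm fin}(n,m)\ge a^2\varepsilon_{nm}^2/256$.

*(d)* $\mathcal R_{6\kappa}(N,1)\le16\kappa^2\varepsilon_N^2$.

*Parts (b) and (c) remain true when all environments are required to be i.i.d.*

Theorem 1 follows from these statements. Parts (c) and (d) identify $\mathcal R_K(nm,1)$ with $\varepsilon_{nm}^2$ up to constants. Parts (b) and (c) then give the lower bound, and (a) with $\eta=1$ gives the upper bound. Under polynomial entropy, the condition in (c) holds with a fixed $a$ for all large $nm$.

### A.3 Proof of the upper bound

We begin with the resampling inequality. It makes no assumption on the random distribution.

**Lemma 6.** *Let $U$ take finitely many values, and let $Q$ be a random probability measure on a standard Borel space. Given $(U,Q)$, let $D=(Z_1,\dots,Z_m)\sim Q^{\otimes m}$. Draw $Q'$ from the conditional law of $Q$ given $D$, independently of $U$ given $D$. Then*

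$$\mathbb E\,\mathrm{KL}\big(\mathbb E[Q\mid U]\ \big\|\ \mathbb E[Q'\mid U]\big)\le\frac{I(U;D)}m.$$

*Proof.* Choose a bounded function $\phi_u$ for each value $u$, and set

$$\Phi(u,D,Q')=\sum_{i=1}^m\phi_u(Z_i)-m\log Q'(e^{\phi_u}).$$

The pair $(D,Q')$ has the same law as $(D,Q)$. Thus $D\sim Q'^{\otimes m}$ given $Q'$, and $\mathbb E\,e^{\Phi(u,D,Q')}=1$ for each fixed $u$. Apply the Donsker–Varadhan formula to the joint law of $U$ and $(D,Q')$ and to the product of their laws. This gives

$$\mathbb E\,\Phi(U,D,Q')\le I(U;D,Q')=I(U;D).$$

Let $M_u=\mathbb E[Q\mid U=u]$ and $M'_u=\mathbb E[Q'\mid U=u]$. By concavity of the logarithm, the left side is at least

$$m\,\mathbb E\big[M_U(\phi_U)-\log M'_U(e^{\phi_U})\big].$$

Take the supremum over each $\phi_u$. ∎

The next lemma converts this divergence into bias.

**Lemma 7.** *Let $h,h':\mathcal X\to[-\frac12,\frac12]$.*

*(i) For a random $Q$, we have $b^2(\mathbb EQ,h)\le\mathbb E\,b^2(Q,h)$.*

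*(ii) $|b(Q,h)-b(Q',h)|\le\sqrt{5\,\mathrm{KL}(Q\|Q')}$.*

*(iii) If $\kappa^{-1}P_w\le Q_X\le\kappa P_w$, then*

$$b(Q,h')\le b(Q,h)+\sqrt\kappa\,\|h-h'\|_w,\qquad\|h-h'\|_w\le\sqrt\kappa\,\big(b(Q,h)+b(Q,h')\big).$$

*Proof.* Part (i) follows from the formula $b^2(Q,h)=\sup_\phi\mathbb E_Q[2(y-h(x))\phi(x)-\phi(x)^2]$, a supremum of linear functions of $Q$. Part (iii) is the triangle inequality in $L_2(Q_X)$.

For (ii), let $q_\pm(x)$ be the densities of $Q(dx,y=\pm1)$ with respect to a measure dominating $Q_X$ and $Q'_X$. Write $(\sqrt{q_+},\sqrt{q_-})=(t\cos\theta,t\sin\theta)$. Then $b(Q,h)$ is the $L_2$ norm of $t(\cos2\theta-h)$. As a function on the plane, this expression is continuous. Away from the origin its squared gradient norm is

$$(\cos2\theta-h)^2+4\sin^22\theta\le4+\tfrac43h^2\le5.$$

It is therefore $\sqrt5$-Lipschitz. The triangle inequality and the Hellinger bound give (ii). ∎

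An *instance* is a pair $\xi=(f,\text{environment})$ with $f\in\mathcal F$. For a prior on instances, let $\bar B^2$ be the prior mean of $B^2$.

**Lemma 8.** *Let $m<\infty$. Suppose that for every finitely supported prior on instances, some learner has average loss at most $r+K\bar B^2$. Then $\mathcal R_K(n,m)\le r$.*

*Proof.* Let $\nu$ be the law of the data when $w_j\sim P_W$, the recipients are drawn from $P_{w_j}$, and the labels are fair coins. By overlap, every environment gives the data a density at most $(2\kappa)^{nm}$ with respect to $\nu$.

Deterministic learners form a bounded, closed, convex subset of a finite product of copies of $L_2(\nu\otimes P)$. This set is weakly compact. The average loss minus $K\bar B^2$ is convex and norm-continuous in the learner, so it is weakly lower semicontinuous. It is affine in the prior.

Fan's theorem [18] states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set in its first argument and concave on a convex set in its second. Applying it proves the claim. ∎

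Fix a finitely supported prior, so that $\xi$ and $f$ are random. Let $\bar Q_j$ be computed within the environment of $\xi$. Put

$$\beta_j^2=\mathbb E\,b^2(\bar Q_j,f_{w_j}),\qquad\text{so that}\qquad\bar B^2=\frac1n\sum_j\beta_j^2.$$

Using fresh randomness for each $j$, draw

$$Q'_j\sim\operatorname{Law}(Q_j\mid\mathcal D_j).$$

A learner who knows the prior can do this. The pair $(w_j,Q'_j)$ has the same law as $(w_j,Q_j)$, so it is admissible almost surely.

**Lemma 9.** *Let $U$ take values in a finite subset of $\mathcal F$, and let it be a function of $\xi$, $\mathcal D_{j-1}$ and independent randomness. Put*

$$I_j=I(U;D_j\mid\mathcal D_{j-1},w_j),\qquad M'_j=\mathbb E[Q'_j\mid U,\mathcal D_{j-1},w_j].$$

*Then*

$$\big(\mathbb E\,b^2(M'_j,U_{w_j})\big)^{1/2}\le\beta_j+\big(\kappa\,\mathbb E\|U-f\|^2\big)^{1/2}+\sqrt{5I_j/m}.$$

*Proof.* Let $M_j=\mathbb E[Q_j\mid U,\mathcal D_{j-1},w_j]$. Given $\xi$, $w_j$ and $(w_i,Q_i)_{i<j}$, the law $Q_j$ is independent of $(U,\mathcal D_{j-1})$. Hence $M_j=\mathbb E[\bar Q_j\mid U,\mathcal D_{j-1},w_j]$.

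Overlap is preserved by averaging, and $w_j$ is independent of $(U,f)$. Lemma 7(i), Lemma 7(iii) and Minkowski's inequality therefore give

$$\big(\mathbb E\,b^2(M_j,U_{w_j})\big)^{1/2}\le\big(\mathbb E\,b^2(\bar Q_j,U_{w_j})\big)^{1/2}\le\beta_j+\big(\kappa\,\mathbb E\|U-f\|^2\big)^{1/2}.$$

Lemma 6, applied conditionally on $(\mathcal D_{j-1},w_j)$, gives $\mathbb E\,\mathrm{KL}(M_j\|M'_j)\le I_j/m$. Lemma 7(ii) and Minkowski's inequality finish the proof. ∎

*Proof of Theorem 5(a).* Fix $\delta$ with $H=H(\delta)<\infty$. Let $G$ be a smallest $\delta$-net, and put $\epsilon^2=\delta^2+H/(nm)$. Let $U$ be a point of $G$ nearest to $f$. By the chain rule,

$$\sum_jI_j\le I(U;\mathcal D_n)\le H.$$

Conditionally on $U=u$, the sequence $(w_j,Q'_j)_{j\le n}$ is an environment. Indeed, its pairs are admissible, and $w_j$ is independent of $U$ and the earlier pairs. Let $B'_u$ be its bias relative to $u$.

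The draws $Q'_i$ with $i<j$ depend only on $\mathcal D_{j-1}$ and their own randomness. Hence $\mathbb E[Q'_j\mid U,w_j,(w_i,Q'_i)_{i<j}]$ is a conditional expectation of $M'_j$. By Lemma 7(i), Lemma 9 and Minkowski's inequality over $j$,

$$\big(\mathbb E\,B_U'^2\big)^{1/2}\le\bar B+\Delta,\qquad\Delta=\sqrt\kappa\,\delta+\sqrt{5H/(nm)}.$$

By Cauchy–Schwarz, $\Delta^2\le(\kappa+5)\epsilon^2\le6\kappa\epsilon^2$.

Take $r>\mathcal R_K(n,\infty)$ and an infinite-cohort learner with remainder $r$. Run it on $(w_j,Q'_j)_j$. Its prediction at time $t$ uses only $\mathcal D_t$, as required. Its expected loss relative to $U$ is at most $r+K(\bar B+\Delta)^2$.

Apply $(s+t)^2\le(1+\theta)s^2+(1+1/\theta)t^2$ twice, with $\theta=\eta/3$. The expected loss relative to $f$ is at most

$$(1+\theta)r+(1+\theta)^2K\bar B^2+(1+\theta)(1+1/\theta)K\Delta^2+(1+1/\theta)\delta^2.$$

We have $(1+\theta)^2\le1+\eta$, $1+\theta\le4/3$ and $1+1/\theta\le4/\eta$. So this is at most

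$$(1+\eta)r+(1+\eta)K\bar B^2+36\kappa K\epsilon^2/\eta.$$

Apply Lemma 8, and take the infimum over $r$ and $\delta$. ∎

### A.4 Proof of the lower bounds

Part (b) holds because a learner who sees $Q_j$ can simulate $D_j$.

For (c), write $\varepsilon=\varepsilon_{nm}$ and assume $\varepsilon>0$. We use only ideal environments, which are i.i.d. and have $B=0$. Suppose a deterministic learner has expected loss at most $\rho>0$ in all of them. Its final predictor, or the average of its sequential predictors, then has mean squared error at most $\rho$.

Let $S\subseteq\mathcal F$ be finite, with $|S|\ge2$ and pairwise distances greater than $8\sqrt\rho$. Draw $f$ uniformly from $S$. Nearest-neighbor decoding errs with probability at most $1/16$. With $h_2$ the binary entropy, Fano's inequality gives

$$I(f;\mathcal D_n)\ge\tfrac{15}{16}\log|S|-h_2(1/16)\ge\tfrac12\log|S|.$$

A maximal separated set is a net. So any bound $I(f;\mathcal D_n)\le I^*$ that holds for all such $S$ implies

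$$H(8\sqrt\rho)\le2I^*.\tag{2}$$

The mutual information is at most the largest divergence from a data law to any fixed reference law. The divergence between $\pm1$-valued variables with means $s,t\in[-\frac12,\frac12]$ is at most $(s-t)^2/(1-t^2)\le\frac43(s-t)^2$.

*Sequential loss.* Use the reference law that generates the labels of cohort $j$ from $\hat f_{j-1}$. This gives $I^*=\frac43nm\rho$. By (2), $\varepsilon^2\le64\rho+\frac83\rho\le67\rho$.

*Final loss.* Use the uniform mixture of the ideal data laws over a $\delta$-net. This bounds the information by $H(\delta)+\frac43nm\delta^2$ for every $\delta$, so we may take $I^*=\frac43nm\varepsilon^2$. The definition of $\varepsilon$ gives $H(\varepsilon/2)\ge\frac34nm\varepsilon^2$. Therefore

$$H(a\varepsilon/2)\ge3nm\varepsilon^2>\tfrac83nm\varepsilon^2\ge H(8\sqrt\rho).$$

Since $H$ is nonincreasing, $8\sqrt\rho>a\varepsilon/2$. ∎

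### A.5 One recipient per intervention

We use the standard bound for exponential weights [17, Section 3.3]. Let $G$ be a finite set of functions with values in $[-\frac12,\frac12]$, and let $y_t\in[-1,1]$ and $c_t\in[0,1]$. Let $\hat h_t$ be the average of $G$ with weights proportional to $\exp(-\frac18\sum_{s<t}c_s(y_s-h(z_s))^2)$. For every sequence of inputs $z_t$ and every $h\in G$,

$$\sum_tc_t\big[(y_t-\hat h_t(z_t))^2-(y_t-h(z_t))^2\big]\le8\log|G|.\tag{3}$$

The bound applies because $v\mapsto e^{-c(y-v)^2/8}$ is concave where $|y-v|\le2$. We combine it with the identity

$$\mathbb E_Q\big[(y-h(x))^2-(y-h'(x))^2\big]=b^2(Q,h)-b^2(Q,h').\tag{4}$$

The following calculation is used three times. At each round let $w\sim P_W$, let $M$ be a law satisfying overlap at $w$, and let $\hat h$ be a predictor. Let $\operatorname{avg}$ denote expectation averaged over rounds. Suppose $\|\tilde f-f\|\le\delta$ and

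$$\operatorname{avg}b^2(M,f_w)=B^2,\qquad\operatorname{avg}b^2(M,\hat h_w)\le\operatorname{avg}b^2(M,\tilde f_w)+\Gamma.$$

Both parts of Lemma 7(iii) then give

$$\operatorname{avg}\|\hat h_w-f_w\|_w^2\le2\kappa\big[(2B^2+2\kappa\delta^2+\Gamma)+B^2\big]=6\kappa B^2+4\kappa^2\delta^2+2\kappa\Gamma.\tag{5}$$

*Proof of Theorem 5(d).* Run exponential weights on a $\delta$-net of $\mathcal F$ with $c_t=1$, and let $\tilde f$ be a net point nearest to $f$. Given the past and $w_j$, the observation $(x_j,y_j)$ has law $\bar Q_j$. By (3) and (4), the hypothesis of (5) holds with $M=\bar Q_j$ and $\Gamma=8H(\delta)/N$.

Since $w_j$ is independent of $\hat h_j$, the left side of (5) is the expected sequential loss. For the final loss, output the average predictor. Optimize over $\delta$. ∎

## B Proof of Theorem 2

The resampled cohort laws in Appendix A are dependent, so an i.i.d. learner cannot be run on them. We instead use that learner to build successive approximations to $f$, each carrying less information about the unseen data than the last.

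**Setup.** The first inequality in (1) is immediate. For the second, take $r>\mathcal R_K^{\rm iid}(n,\infty)$ and a learner $A$ with remainder $r$. Fix a finitely supported prior on instances with $n'$ interventions. Define $G$, $H$, $\epsilon^2=\delta^2+H/(nm)$, $\beta_j$ and $Q'_j$ as in Appendix A.3, so that now $\bar B^2=\frac1{n'}\sum_j\beta_j^2$. Put

$$T=\lceil(nm)^{1/L}\rceil,\qquad N=\lfloor n'/L\rfloor.$$

Then $N\ge2Tn$ and $N\ge n'/(2L)$.

We construct deterministic times $t_l\le lN$ and $G$-valued variables $U_l$ for $l=0,\dots,L$. Each $U_l$ is a function of $\xi$, $\mathcal D_{t_l}$ and independent randomness. Define

$$J_l=I(U_l;\xi,\mathcal D_{n'}\mid\mathcal D_{t_l}),\qquad\sigma_l^2=\mathbb E\|U_l-f\|^2.$$

We will maintain $J_l\le H/T^l$. Start with $t_0=0$ and let $U_0$ be a net point nearest to $f$. Then $J_0\le H$ and $\sigma_0\le\delta$.

**One step.** Consider the indices $lN<j\le(l+1)N$, and let $I_j=I(U_l;D_j\mid\mathcal D_{j-1},w_j)$. By the chain rule, the average of $I_j$ over these indices is at most $J_l/N$. The average of $\beta_j^2$ is at most $2L\bar B^2$. For each quantity, fewer than half of the indices exceed twice its bound. So some $j$ satisfies

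$$I_j\le\frac{J_l}{Tn},\qquad\beta_j\le2\sqrt L\,\bar B.$$

Set $t_{l+1}=j-1$. Given $(U_l,\mathcal D_{j-1})$, draw $n$ fresh independent pairs from the conditional law of $(w_j,Q'_j)$. Run $A$ on them, and let $U_{l+1}$ be a point of $G$ nearest to its output.

Given $\mathcal D_{j-1}$, these pairs depend on $(\xi,\mathcal D_{n'})$ only through $U_l$, and they are i.i.d. given $U_l$. Data processing and subadditivity of information give

$$J_{l+1}\le n\,I(U_l;w_j,Q'_j\mid\mathcal D_{j-1})\le nI_j\le J_l/T.$$

Conditionally on $(U_l,\mathcal D_{j-1})$, the pairs form an i.i.d. environment. Lemma 9 bounds its root mean squared bias relative to $U_l$. Rounding to $G$ at most doubles the distance to $U_l\in G$. Since $I_j\le H/n$,

$$\sigma_{l+1}\le\sigma_l+2\sqrt r+2\sqrt K\Big(2\sqrt L\,\bar B+\sqrt\kappa\,\sigma_l+\sqrt{5H/(nm)}\Big).$$

Let $\lambda=3\sqrt{\kappa K}$ and $V=\sqrt r+2\sqrt L\,\bar B+\sqrt{5H/(nm)}$. The last display gives $\sigma_{l+1}\le\lambda\sigma_l+2\sqrt K\,V$. Since $2\sqrt K\le\lambda-1$, we get $\sigma_{l+1}+V\le\lambda(\sigma_l+V)$. Hence

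$$\sigma_L^2\le\lambda^{2L}(\delta+V)^2\le3\lambda^{2L}\big(r+4L\bar B^2+6\epsilon^2\big).$$

**The learner.** Draw $\hat f$ from the conditional law of $U_L$ given $\mathcal D_{t_L}$. This uses only the prior and the observed data. The divergence from the law of $(f,\mathcal D_{t_L},U_L)$ to the law of $(f,\mathcal D_{t_L},\hat f)$ is

$$I(U_L;f\mid\mathcal D_{t_L})\le J_L\le H/(nm).$$

The loss lies in $[0,1]$. The triangle inequality for square-root densities and the Hellinger bound therefore give

$$\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\le\sigma_L+\sqrt{H/(nm)}.$$

Squaring,

$$\mathbb E\|\hat f-f\|^2\le\lambda^{2L}\big(6r+24L\bar B^2+38\epsilon^2\big)\le K_L\big(r+\epsilon^2+\bar B^2\big).$$

Lemma 8 and the infimum over $r$ and $\delta$ prove (1).

**Exponents.** Theorem 5(b) and (c) give $\alpha_\gamma\le\min\{\alpha_\infty,2(1+\gamma)/(2+p)\}$.

For the reverse inequality, fix an integer $L>1+\gamma$. Given $n'$ and $m=\lceil n'^\gamma\rceil$, apply (1) with

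$$n=\Big\lfloor\frac{n'}{2L\lceil(n'm)^{1/L}\rceil}\Big\rfloor=n'^{\,1-(1+\gamma)/L+o(1)}.$$

Taking the supremum over $K$ yields

$$\alpha_\gamma\ge\min\Big\{\Big(1-\frac{1+\gamma}L\Big)\alpha_\infty,\ \Big(1-\frac1L\Big)\frac{2(1+\gamma)}{2+p}\Big\}.$$

Let $L\to\infty$. ∎

## C Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3.* Apply (3) to the $nm$ points processed in step 1. Given $w_j$ and all earlier points, the next point of cohort $j$ has law $Q_j=\bar Q_j$. So (5) applies with $M=Q_j$ and $\Gamma=8H(\delta)/(nm)$.

The weights $\omega$ together with a fresh intervention and its cohort have the same law as $\omega$ together with $(w_J,D_J)$. By (5) and Jensen's inequality, for every $j>n$,

$$\mathbb E\|g_j-f_{w_j}\|_{w_j}^2\le6\kappa B^2+16\kappa^2\Big(\delta^2+\frac{H(\delta)}{nm}\Big).$$

Given $\omega$, the pairs $(w_j,g_j)_{j>n}$ are i.i.d. with $w_j\sim P_W$. Apply the guarantee of $A$ conditionally on $\omega$, and take expectations. ∎

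*Proof of Proposition 4.* Let $\pi_j$ be the density of the $x$-marginal of $Q_j$ with respect to $P_X$, and let $g_j(x)=\mathbb E_{Q_j}[y\mid x]$. Let $G$ be a smallest $\delta$-net of $\mathcal S$. For each $x$, let $\tilde f(\cdot,x)$ be a point of $G$ nearest to $f(\cdot,x)$. Then $\|\tilde f-f\|\le\delta$.

Separately for each $x$, run exponential weights on $G$ with $z_j=w_j$, $y_j=g_j(x)$ and $c_j=\pi_j(x)/\kappa$. This defines $\hat h_j(\cdot,x)$. Integrating (3) over $P_X$ gives

$$\sum_j\big[b^2(Q_j,\hat h_j(w_j,\cdot))-b^2(Q_j,\tilde f_{w_j})\big]\le8\kappa\log|G|.$$

By (4), each summand is linear in $Q_j$, and $\hat h_j$ depends only on the past. Taking expectations therefore replaces $Q_j$ by $\bar Q_j$. Now (5), with $\Gamma=8\kappa\log|G|/n$, bounds the expected sequential loss by

$$6\kappa B^2+16\kappa^2\Big(\delta^2+\frac{\log|G|}n\Big).$$

Averaging the predictors gives the same bound for the final loss. Optimize over $\delta$. ∎
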